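# Minimax Regret for Online Obstacle Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snyder et al. (2023) pose obstacle avoidance as online control with a non-convex reward and state a regret bound of $\tilde O(\mathrm{poly}(\mathcal L)\sqrt T)$, where $\mathcal L$ measures the size of the instance. We determine the leading term of the minimax regret up to a factor $O(\sqrt{\log 2d_w})$, where $d_w$ is the disturbance dimension. The bound is simultaneously optimal in the horizon, history length, input dimension, input size and stability margin. It allows arbitrary obstacle shapes and multi-step look-ahead. The algorithm uses an optimization oracle, and no polynomial-time controller with the same input limits can match it unless NP = RP. For one-step look-ahead we also decide which systems admit a faster rate. If a certain frequency-domain quantity exceeds one, an efficient deterministic controller has polylogarithmic regret. Otherwise $\sqrt T$ is unavoidable.

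## 1 Introduction

A robot following a planned path must keep clear of obstacles while disturbances push it off course. Stochastic models of the disturbances can be wrong, and worst-case models can be too cautious. Snyder et al. [1] proposed a third criterion: regret against the best disturbance-action controller in hindsight. Their reward is the squared distance to the nearest obstacle minus a linear-quadratic (LQ) cost.

Their main theorem bounds the regret by $\tilde O(\mathrm{poly}(\mathcal L)\sqrt T)$. It leaves open which of the hidden factors are necessary, and whether particular systems allow a better rate in $T$.

**Statement of Contributions.** Let $H$ be the comparator's history length, $U$ its maximum input norm, $d_u$ the input dimension and $\gamma$ the stability margin.

1. With the normalization of Sec. 4.3, we prove a regret bound with leading term
$$O\big(U^2\gamma^{-5/2}\sqrt{d_uT\log 2d_w}\big)$$
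and a lower bound of $\Omega(U^2\gamma^{-5/2}\sqrt{d_uT})$ (Thms. 4 and 6(a)). The history length enters only through $U$. For $H=\Theta(\log T)$ and all else fixed, the worst-case minimax regret is $\Theta(\sqrt T\log T)$.
2. For one-step look-ahead, we give a threshold that applies to every system. Let $\mu$ be the least LQ cost of sustaining a unit oscillation of the state. For $H=O(\log T)$, the regret is $O(\log^4T)$ if $\mu>1$. It is $\Omega(\sqrt T)$ if $\mu\le1$ and the comparator class is large enough (Thms. 5 and 6(b)).
3. We show that the trust-region subroutine of [1] does not solve its subproblem in general, and that the problem is NP-hard (Sec. 3.3 and Prop. 7).

## 2 Related Work

**Non-convex online control.** The analysis in [1] uses non-convex Follow-the-Perturbed-Leader (FPL) [2] in the version with memory of Ghai et al. [3]. That bound carries a factor $(d_uHd_w)^{3/2}H^{3/2}$. Hebbar et al. [4] use batched FPL against steady-state benchmarks, and Bhatia and Sridharan [5] give non-constructive bounds for general policy classes.

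Nakamura, Ito and Ishii [6] obtain $O(\sqrt{T\log N})$ regret against $N$ controllers. Applied to a net of the present class, this gives $\sqrt{d_uHd_wT\log T}$ times the reward scale, the best explicit bound we know. We replace this factor by $\sqrt{d_uT\log 2d_w}$.

**Convex online control.** Disturbance-action control is due to Agarwal et al. [7]. For convex costs, sharp dependence on memory is studied in [8, 9]. Polylogarithmic regret is known for quadratic costs [10] and for strongly convex costs [11]. Our fast rate follows those two papers in using delayed feedback and the online Newton step [12]. The new point is a condition, of the classical frequency-domain type [13], that permits non-concave stage rewards and is also necessary.

**Techniques.** Our shrinking perturbation is a form of random playout [14], updated by lazy sampling [15]. Its analysis borrows the two-point comparison used to prove contraction inequalities [16]. Our dictionary is an online factorization in the sense of Nikolov, Tang and Ullman [17]. They compete with the $\gamma_2$ norm up to logarithms, whereas we need a trace bound with constant loss. Offline hardness of weighted maximin dispersion over a ball is due to Wang and Xia [18].

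## 3 Problem Formulation and Preliminaries

Deviations from the nominal path obey the known dynamics
$$x_{t+1}=A_0x_t+Bu_t+B_ww_t,\qquad x_1=0,\qquad \|w_t\|\le W,$$
where $B$ and $B_w$ have full column rank. We write $u_t=Kx_t+v_t$ and $\tilde A=A_0+BK$. We assume $\|\tilde A^i\|\le\kappa(1-\gamma)^i$ and $\|B\|,\|B_w\|,\|K\|\le\beta$.

In round $t$ the controller chooses $v_t$. As in the algorithm of [1], it then observes $x_{t+1}$, hence $w_t$, and an obstacle set $O_t$. The set $O_t$ is closed and satisfies $\mathrm{dist}(0,O_t)\le P$.

### 3.1 Safety Controller Objective

For look-ahead $L\ge1$ and $0\preceq Q,R\preceq\xi I$, the total reward is
$$C_{\rm obs}=\sum_{s=1}^{T-L+1}\Big[\min_{\tau\in[L]}\mathrm{dist}(x_{s+\tau},O_s)^2-\|x_s\|_Q^2-\|u_s\|_R^2\Big].\tag{1}$$
The algorithm of [1] treats $L=1$ and finite $O_s$. Let $r_t(v_1,\dots,v_t)$ be the summand with $s=t-L+1$, and let $r_t=0$ for $t<L$. The function $r_t$ is known at the end of round $t$.

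### 3.2 Regret Framework

Let $\phi_t=(1,w_{t-1},\dots,w_{t-H})$, with $w_s=0$ for $s\le0$. A comparator plays $v_t=M\phi_t$ for a fixed $M\in\Pi=\{M:\|M\|_F\le D\}$. Put
$$\Phi=\sqrt{1+HW^2},\qquad U=D\Phi.$$

An input is *admissible* if $\|v_t\|\le D\|\phi_t\|$, or equivalently if $v_t=M_t\phi_t$ for some $M_t\in\Pi$. The controller of [1] is admissible. Some such limit is needed, since for $Q=R=0$ a robot could earn unlimited reward by fleeing from finitely many obstacles.

The regret of a controller $\mathcal A$ is
$$\mathrm{Reg}_T=\sup\Big\{\max_{M\in\Pi}C_{\rm obs}(M)-\mathbb E\,C_{\rm obs}(\mathcal A)\Big\},$$
with the supremum over disturbances and obstacles fixed in advance. The main theorem uses only the following property of the rewards.

**Definition 1 (Fading Memory).** Let $G>0$ and let $m\ge1$ be an integer. Rewards $r_t$ have *$(G,m)$-fading memory* if there are known $g_i\ge0$ with $\sum_ig_i\le G$ and $\sum_iig_i\le mG$ such that, for all admissible sequences,
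$$|r_t(v)-r_t(v')|\le\sum_{s\le t}g_{t-s}\|v_s-v'_s\|.$$

**Lemma 2.** *Let $X=\kappa\beta(U+W)/\gamma$ and $\Lambda=2(X+P)+2\xi X+2\xi(1+\beta)(\beta X+U)$. The rewards in (1) have fading memory with*
$$G=\Lambda(1+\kappa\beta)(L+1/\gamma),\qquad m=\lceil L+1/\gamma\rceil.$$

### 3.3 Optimization Oracle

FPL must maximize a perturbed sum of past rewards. The subroutine of [1] replaces the minimum over obstacles by a weighted average and returns a trust-region maximizer. This can fail.

Take $x_{t+1}=v\in[-1,1]$, with the bias $v$ as the only parameter, obstacles at $\pm1$, and $Q=R=0$. Any weighted average of $(v-1)^2$ and $(v+1)^2$, plus a linear term, is strictly convex. The subroutine therefore returns $v=\pm1$, which earns $0$ per round, whereas $v=0$ earns $1$.

We accordingly read the theorem of [1] as a statement about FPL with an offline optimization oracle, as in [2]. Our general algorithm also uses such an oracle. Its subproblem (2) has $O(d_uHd_w)$ variables, with a penalty and input saturation in place of the norm constraint.

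## 4 Methodology, Algorithm, and Regret Bound

### 4.1 Intuition

Standard FPL perturbs every parameter equally and pays for all of them. Yet a direction needs noise only in proportion to how much the disturbances excite it. We do not know these amounts in advance, so we add a fresh parameter, with fresh noise, whenever a direction has used up its supply.

The vectors $\phi_t$ are sliding windows of a single signal. The supply can therefore be managed one frequency at a time, which removes $H$ even from inside the logarithm. Holding the parameters fixed for $m$ rounds at a time limits the price of inertia to a factor $\sqrt m$.

### 4.2 Theoretical Method

The following lemma, proved in App. B, provides the new parameters. Let $\bar T=T+mH^2d_w$.

**Lemma 3 (Online Lifting).** *There is a deterministic causal procedure that appends vectors $c_a$ ("atoms") to a dictionary, only at the start of rounds $1,\ mH+1,\ 2mH+1,\dots$. It gives each atom a penalty $\psi_a$ on $\mathbb R^{d_u}$, which is a positive multiple of $\|\cdot\|^p$ with $1<p<2$. Given $\phi_t$, it outputs a vector $z_t$ supported on the atoms present.*

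*Let $\mathcal D=[c_1\cdots c_N]$ be the final dictionary. For $\theta\in\mathbb R^{d_u\times N}$ with columns $\theta^a$, let $\psi(\theta)=\sum_a\psi_a(\theta^a)$. Then:*

*(i) $\mathcal Dz_t=\phi_t$ for all $t$, $\ \sum_tz_tz_t^\top\preceq I$, and $N\le10^4Hd_w$.*

*(ii) For every $M\in\Pi$ and a standard Gaussian matrix $Y$,*
$$\psi(M\mathcal D)+\mathbb E\max_\theta\{\langle Y,\theta\rangle-\psi(\theta)\}\le2600\,U\sqrt{d_u\bar T\log_2(8d_w)}.$$

### 4.3 Algorithm Exposition and Regret Bound

Let $v_t(\theta)$ be the projection of $\theta z_t$ onto the ball of radius $D\|\phi_t\|$. Split $[T]$ into consecutive epochs $I_1,\dots,I_n$ of length $m$, the last possibly shorter. For $s\le\max I_k$, set
$$\pi_{k,s}=\sum_{t\ge\max(s,\,\min I_k)}g_{t-s},$$
and set $\pi_{k,s}=0$ for later $s$. Define
$$f_k(\theta)=\sum_{t\in I_k}r_t\big(v_1(\theta),\dots,v_t(\theta)\big),\qquad \Xi_k=\frac1{6G}\sum_s\pi_{k,s}z_sz_s^\top,\qquad\Sigma_k=I-\sum_{j\le k}\Xi_j.$$
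App. A.2 shows that $\Sigma_k\succeq I/2$. With $\eta=18G\sqrt m$, the perturbed objective is
$$J_k(\theta;Y)=\sum_{j\le k}f_j(\theta)+\eta\big(\langle Y,\theta\rangle-\psi(\theta)\big).\tag{2}$$
Let $q_k$ be the density of a matrix with independent $N(0,\Sigma_k)$ rows, restricted to the atoms present.

> **Algorithm 1: Lifted FPL for Obstacle Avoidance**
>
> Start with an empty matrix $Y_0$ and set $\varepsilon=GU/T$. For $k=1,\dots,n$:
>
> 1. For each new atom, append an independent standard Gaussian column to $Y_{k-1}$.
> 2. Obtain from the oracle an $\varepsilon$-maximizer $\theta_k$ of $J_{k-1}(\cdot\,;Y_{k-1})$.
> 3. For $t\in I_k$, play $u_t=Kx_t+v_t(\theta_k)$.
> 4. With probability $\min\{1,q_k(Y_{k-1})/q_{k-1}(Y_{k-1})\}$, set $Y_k=Y_{k-1}$. Otherwise draw $Y_k$ from the density proportional to $(q_k-q_{k-1})_+$.

**Theorem 4 (Regret Bound).** *Suppose the rewards have $(G,m)$-fading memory. Algorithm 1 is admissible, makes $\lceil T/m\rceil$ oracle calls, and satisfies*
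$$\mathrm{Reg}_T\le C\,GU\sqrt{d_u}\Big(\sqrt{mT\log(2d_w)}+mHd_w\Big)$$
*for all $T,H\ge1$, where $C$ is an absolute constant.*

To specialize to (1), fix $\kappa,\beta,\xi$ and suppose $W\le U$, $P\le U/\gamma$ and $L\le1/\gamma$. Lemma 2 gives $G=O(U/\gamma^2)$ and $m=O(1/\gamma)$. For $T\ge mH^2d_w^2$, the regret is then
$$O\big(U^2\gamma^{-5/2}\sqrt{d_uT\log2d_w}\big).\tag{3}$$
The number and shape of the obstacles do not appear.

### 4.4 A Faster Rate

Define
$$\mu=\min\big\{x^*Qx+u^*Ru:\ e^{\mathrm i\omega}x=A_0x+Bu,\ \|x\|=1\big\},$$
where $\omega$ is real and $x,u$ are complex.

**Theorem 5 (Polylogarithmic Regret).** *Let $L=1$ and $\mu>1$. Put*
$$a=\frac{(\mu-1)\,\sigma_{\min}(B)^2}{(1+\|\tilde A\|)^2},\qquad h=\lceil\gamma^{-1}\log T\rceil+1.$$
*There is a deterministic admissible controller, using one nearest-obstacle query and one convex projection per round, with*
$$\mathrm{Reg}_T\le h\Big(aU^2+\frac{G^2}{4a}(Hd_w+1)\log(1+T)\Big)+2GU+C_1U^2.$$
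*Here $G$ is from Lemma 2, and $C_1$ depends only on $\kappa,\beta,\gamma,\xi$.*

For a fixed instance and $H=O(\log T)$, this is $O(\log^4T)$. The individual rewards need not be concave. For example, if $x_{t+1}=x_t/2+u_t+w_t$ and $Q=0$, then $\mu=R/4$.

## 5 Lower Bounds

**Theorem 6.** *Let $L=1$. The following hold for every randomized admissible controller, even with finite obstacle sets.*

*(a) Let $\gamma\le1/16$ and $P=U/\gamma$. On $\mathbb R^{d_u}\times\mathbb R^{d_w}$, take $x_{t+1}=(1-\gamma)x_t+(u_t,w_t)$, with $K=0$ and $Q=R=0$. There are absolute constants $c,C>0$ such that, for $T\ge C(H^2+d_u/\gamma)$,*
$$\mathrm{Reg}_T\ge c\,U^2\gamma^{-5/2}\sqrt{d_uT}.$$

*(b) Take any system and costs with $\mu\le1$, and let $W>0$ and $H\ge2$. There is a constant $C_2$, depending only on the system, the costs and $W$, such that for $D,P\ge C_2$,*
$$\mathrm{Reg}_T\ge\sqrt{T/2}-C_2(1+U^2).$$

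Part (a) matches (3) up to $\sqrt{\log2d_w}$. It holds even if $O_t$ is shown before $v_t$ is chosen. Part (b) shows that the hypothesis $\mu>1$ in Theorem 5 cannot be weakened.

**Proposition 7.** *Fix $c>0$. Unless NP = RP, no admissible controller running in randomized polynomial time has regret at most $\mathrm{poly}(\mathcal L)\,T^{1-c}$ on all instances. Here $\mathcal L$ is the sum of the dimensions, the number of obstacles, $1/\gamma$ and the norm bounds.*

## 6 Conclusion and Limitations

We have determined the worst-case regret of online obstacle avoidance up to $\sqrt{\log2d_w}$. For one-step look-ahead, we have also identified the systems on which it is polylogarithmic.

We do not close the gap in $d_w$, and we claim no optimality in $L$. The lower bounds use many obstacles, so a few obstacles may permit better dependence on $d_u$. Theorem 6(b) relies on obstacles being revealed after the input. Theorem 4 requires an oracle and an oblivious environment, and its constants are large. We report no experiments.

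## References

[1] D. Snyder, M. Booker, N. Simon, W. Xia, D. Suo, E. Hazan, A. Majumdar. Online learning for obstacle avoidance. CoRL, 2023. arXiv:2306.08776.

[2] A. Suggala, P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.

[3] U. Ghai, D. Snyder, A. Majumdar, E. Hazan. Generating adversarial disturbances for controller verification. L4DC, 2021.

[4] V. Hebbar, S. Hutchinson, M. Alizadeh, C. Langbort. Steady-state based approach to online non-stochastic control. arXiv:2604.17686, 2026.

[5] K. Bhatia, K. Sridharan. Online learning with dynamics: A minimax perspective. NeurIPS, 2020.

[6] M. Nakamura, K. Ito, H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.

[7] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.

[8] R. Kumar, S. Dean, R. Kleinberg. Online convex optimization with unbounded memory. NeurIPS, 2023.

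[9] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

[10] D. Foster, M. Simchowitz. Logarithmic regret for adversarial online control. ICML, 2020.

[11] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.

[12] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[13] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. IEEE Trans. Automatic Control, 1971.

[14] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.

[15] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.

[16] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[17] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

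[18] S. Wang, Y. Xia. On the ball-constrained weighted maximin dispersion problem. SIAM J. Optimization, 2016.

[19] T. Schaefer. The complexity of satisfiability problems. STOC, 1978.

## A Full Regret Proof

### A.0 Outline of Proof

1. Verify fading memory for the objective (1).
2. Bound the cost of changing parameters by a seminorm.
3. Show that the noise removed in each epoch pays this cost.
4. Bound the number of resamplings and apply Lemma 3.

### A.1 Proof of Lemma 2

Admissible inputs give $\|x_t\|\le X$, $\|u_t\|\le\beta X+U$ and $\mathrm{dist}(x_t,O_s)\le X+P$. Distance to a set is 1-Lipschitz. So if the inputs change by $\delta v$, the summand with $s=t-L+1$ changes by at most
$$\Lambda\Big(\max_{0\le\tau\le L}\|\delta x_{s+\tau}\|+\|\delta v_s\|\Big).$$
The coefficient of $\delta v_{t-i}$ in $\delta x_{s+\tau}$ has norm at most $\kappa\beta(1-\gamma)^{(i-L)_+}$. We may therefore take
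$$g_i=\Lambda(1+\kappa\beta)(1-\gamma)^{(i-L)_+}.$$
Finally, $\sum_i(1-\gamma)^{(i-L)_+}=L+1/\gamma$ and $\sum_ii(1-\gamma)^{(i-L)_+}\le(L+1/\gamma)^2$. ∎

### A.2 Bounding the Cost of Movement

Fix the disturbances and rewards. The dictionary is then deterministic, and we may work in its final dimension $N$. Regard the columns of $Y$ for future atoms as drawn in advance. The objective (2) is separable in those columns, so we extend each $\theta_k$ by maximizing over them exactly. This changes no input. All maxima below exist and are integrable, because the $f_k$ are bounded and continuous and $p>1$.

The weights satisfy
$$\sum_s\pi_{k,s}\le mG+\sum_iig_i\le2mG,\qquad\sum_k\pi_{k,s}\le G+\sum_ig_i\lceil i/m\rceil\le3G.$$
The second bound holds because at most $\lceil i/m\rceil$ epochs begin in $(s,s+i]$. With Lemma 3(i), it gives $\sum_k\Xi_k\preceq I/2$.

Define
$$\|\theta\|_k^2=\mathrm{tr}(\theta\,\Xi_k\theta^\top),\qquad\rho_k(\theta,\theta')=\sum_s\pi_{k,s}\|v_s(\theta)-v_s(\theta')\|.$$
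Projection is non-expansive, so Definition 1 and Cauchy–Schwarz give
$$|f_k(\theta)-f_k(\theta')|\le\rho_k(\theta,\theta')\le\min\big\{G\sqrt{12m}\,\|\theta-\theta'\|_k,\ 4mGU\big\}.\tag{4}$$

For $s\in I_j$ and $j<k$, the input actually played in round $s$ differs from $v_s(\theta_k)$ by at most $\sum_{l=j}^{k-1}\|v_s(\theta_l)-v_s(\theta_{l+1})\|$. When we sum Definition 1 over all rounds, the term indexed by $(l,s)$ has total coefficient at most $\sum_{t>\max I_l}g_{t-s}\le\pi_{l,s}$. Hence the realized reward is at least
$$\sum_k\big[f_k(\theta_k)-\rho_k(\theta_k,\theta_{k+1})\big]\ \ge\ \sum_k\big[f_k(\theta_{k+1})-2\rho_k(\theta_k,\theta_{k+1})\big].\tag{5}$$
Here $\theta_{n+1}$ is a maximizer of $J_n(\cdot\,;Y_n)$, used only in the analysis.

### A.3 The Removed Noise Pays for Movement

Step 4 is a maximal coupling, so $Y_k$ has independent $N(0,\Sigma_k)$ rows. Let $\Psi_k=\mathbb E\max_\theta J_k(\theta;Y_k)$.

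Set $\theta_k^\circ=\theta_k$ on the event $Y_k=Y_{k-1}$. Otherwise let $\theta_k^\circ$ maximize $J_{k-1}(\cdot\,;Y_k)$. In both cases $\theta_k^\circ$ is an $\varepsilon$-maximizer of $J_{k-1}(\cdot\,;Y_k)$.

Let $\zeta$ have independent $N(0,\Xi_k)$ rows and be independent of everything else. Then
$$\Psi_{k-1}=\mathbb E\max_\theta J_{k-1}(\theta;Y_k+\zeta).$$
Restrict this maximum to the two points $\theta_{k+1}$ and $\theta_k^\circ$. Apply
$$\max(b,b')\ge\tfrac12(b+b')+\tfrac\chi2(b-b'),\qquad\chi=\mathrm{sign}\langle\zeta,\theta_{k+1}-\theta_k^\circ\rangle.$$
Conditionally on everything except $\zeta$, this inner product is a centered Gaussian with standard deviation $\|\theta_{k+1}-\theta_k^\circ\|_k$. Therefore
$$\Psi_{k-1}\ge\tfrac12\mathbb E\big[J_{k-1}(\theta_{k+1};Y_k)+J_{k-1}(\theta_k^\circ;Y_k)\big]+\frac\eta{\sqrt{2\pi}}\,\mathbb E\|\theta_{k+1}-\theta_k^\circ\|_k.$$
Near-optimality of the two points gives
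$$J_{k-1}(\theta_k^\circ;Y_k)\ge J_{k-1}(\theta_{k+1};Y_k)-\varepsilon,\qquad\mathbb EJ_{k-1}(\theta_{k+1};Y_k)\ge\Psi_k-\varepsilon-\mathbb Ef_k(\theta_{k+1}).$$
Since $\eta/\sqrt{2\pi}\ge2G\sqrt{12m}$, we obtain
$$\mathbb Ef_k(\theta_{k+1})\ge\Psi_k-\Psi_{k-1}+2G\sqrt{12m}\,\mathbb E\|\theta_{k+1}-\theta_k^\circ\|_k-2\varepsilon.\tag{6}$$

### A.4 Finalizing the Regret Bound

By (4),
$$\rho_k(\theta_k,\theta_{k+1})\le G\sqrt{12m}\,\|\theta_{k+1}-\theta_k^\circ\|_k+4mGU\,\mathbf 1[Y_k\ne Y_{k-1}].\tag{7}$$

Let $\lambda_i$ be the eigenvalues of $\Sigma_{k-1}^{-1/2}\Xi_k\Sigma_{k-1}^{-1/2}$. Since $\Sigma_{k-1}\succeq I/2+\Xi_k\succeq2\Xi_k$, they lie in $[0,1/2]$ and sum to at most $2\,\mathrm{tr}\,\Xi_k$. Thus
$$\mathrm{KL}(q_k\|q_{k-1})=\frac{d_u}2\sum_i\big(-\log(1-\lambda_i)-\lambda_i\big)\le\frac{d_u}2\sum_i\lambda_i^2.$$
Pinsker's inequality gives $\Pr[Y_k\ne Y_{k-1}]\le\sqrt{d_u}\,\mathrm{tr}\,\Xi_k$. These probabilities sum to at most $\sqrt{d_u}N/2$.

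By (5)–(7), the expected reward is at least
$$\Psi_n-\Psi_0-4mGU\sqrt{d_u}\,N-2\varepsilon T.$$
For $M\in\Pi$ we have $v_t(M\mathcal D)=M\phi_t$. So $\Psi_n$ is at least the reward of $M$ minus $\eta\,\psi(M\mathcal D)$. Lemma 3 now gives
$$\mathrm{Reg}_T\le2600\,\eta U\sqrt{d_u\bar T\log_2(8d_w)}+4\cdot10^4\,mGU\sqrt{d_u}\,Hd_w+2GU.$$
Substituting $\eta$ and $\bar T$, and using $\log_2(8d_w)\le3d_w$ in the lower-order term, proves Theorem 4. ∎

## B Online Lifting: Algorithm and Correctness

### B.1 Dominating a Growing Matrix

Suppose matrices $0\preceq S\preceq I$ arrive one at a time, and let $C$ be their current sum. We maintain growing subspaces $V_i$ with orthogonal projectors $\mathsf P_i$. The space $V_0$ is the whole space, and initially $V_i=\{0\}$ for $i\ge1$. For $j\ge0$ put
$$Z_j=C-6\sum_{i>j}2^i(2^i-2^j)\mathsf P_i.$$
After each arrival, repeat the following *insertion* for as long as possible. Take the largest $j$ with $\lambda_{\max}(Z_j)>4^j$, and add a top eigenvector of $Z_j$ to $V_{j+1}$.

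**Lemma 8.** *The insertions terminate, and at termination*
$$C+I\preceq6\sum_{i\ge0}4^i\mathsf P_i,\qquad\sum_{i\ge1}4^i\dim V_i\le3500\,\mathrm{tr}\,C.$$

*Proof.* The first claim follows from $Z_0\preceq I$. For the rest, let
$$N_j=6\sum_{i>j}2^i\mathsf P_i,\qquad\text{so that}\qquad Z_{j+1}-Z_j=2^jN_j.$$
We use the potential $\sum_j\mathrm{tr}(Z_j-\frac12 4^jI)_+$, which is non-negative and initially zero. The function $\mathrm{tr}(Z)_+=\max_{0\preceq E\preceq I}\mathrm{tr}(EZ)$ is monotone and subadditive.

*An insertion into $V_{j+1}$ lowers the potential by at least $4^j/4$.* Let $y$ be the inserted unit eigenvector. By maximality of $j$, we have $2^jy^\top N_jy\le3\cdot4^j$, so $\|\mathsf P_{j+1}y\|\le1/2$. Let $y'$ be the normalized component of $y$ orthogonal to $V_{j+1}$. Then $\mathrm{tr}(yy^\top-y'y'^\top)_+\le1/2$.

The insertion lowers $Z_j$ by at least $\frac12 4^jy'y'^\top$ and raises no other $Z_l$. Subtracting $\frac12 4^jyy^\top$ would lower the $j$th term of the potential by $4^j/2$. Using $y'$ in place of $y$ loses at most $4^j/4$ of this.

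*An arrival raises the potential by at most $214\,\mathrm{tr}\,S$.* Just after the arrival, $Z_j\preceq2\cdot4^jI$ for every $j$. Let $E_j$ project onto the eigenvectors of $Z_j$ with eigenvalue above $4^j/2$. The increase is at most $\sum_j\mathrm{tr}(E_jS)$, so it suffices to show $\|\sum_jE_j\|\le214$.

Fix $j<k$ and unit vectors $y\in\mathrm{range}\,E_j$ and $y'\in\mathrm{range}\,E_k$. From $Z_{j+1}-Z_j=2^jN_j$ we get $y^\top N_jy\le8\cdot2^j$. Likewise $y'^\top N_ky'\le8\cdot2^k$. Since $N_j-N_k\preceq12\cdot2^kI$, it follows that $y'^\top N_jy'\le20\cdot2^k$.

Put $\Delta=Z_k-Z_j$ and $\Delta'=2\cdot4^jI-Z_j$. Both are positive semidefinite, and $\Delta\preceq2^kN_j$. Hence
$$y^\top\Delta y\le8\cdot2^{j+k},\qquad y'^\top\Delta y'\le20\cdot4^k,$$
$$y^\top\Delta'y\le2\cdot4^j,\qquad y'^\top\Delta'y'\le2\cdot4^j+y'^\top\Delta y'\le21\cdot4^k.$$
As $Z_k=2\cdot4^jI-\Delta'+\Delta$, Cauchy–Schwarz yields
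$$|y'^\top Z_ky|\le2\cdot4^j+\sqrt{42}\,2^{j+k}+\sqrt{160}\,4^k2^{-(k-j)/2}\le22\cdot4^k\,2^{-(k-j)/2}.$$
On the range of $E_k$ we have $Z_k\succeq\frac12 4^kI$. Therefore $\|E_kE_j\|\le44\cdot2^{-(k-j)/2}$.

The norm of $\sum_jE_j$ equals that of the block matrix $(E_jE_k)_{j,k}$. Summing along a block row bounds this norm by $1+88/(\sqrt2-1)<214$.

Each insertion into $V_{j+1}$ adds $4^{j+1}$ to $\sum_{i\ge1}4^i\dim V_i$. So this sum never exceeds $16\cdot214\,\mathrm{tr}\,C$, which also proves termination. ∎

### B.2 Separating Frequencies

For $y=(y_0,y_1,\dots,y_H)\in\mathbb R\times(\mathbb R^{d_w})^H$ and $\omega=0,\dots,2H-1$, define
$$\hat y_\omega=\sum_{l=1}^Hy_le^{-\pi\mathrm i\omega l/H},\qquad F_\omega y=(2H)^{-1/2}(\mathrm{Re}\,\hat y_\omega,\ \mathrm{Im}\,\hat y_\omega).$$
Add one more block $\omega=\bullet$ with $F_\bullet y=y_0$. By Parseval, $\sum_\omega F_\omega^\top F_\omega=I$. Each block has dimension at most $2d_w$, and the dimensions sum to at most $5Hd_w$.

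Consider a window of rounds $t_0+1,\dots,t_0+H$. Let $\hat w_\omega$ be the length-$2H$ Fourier transform of $(w_{t_0-H+l})_{0\le l<2H}$. Define quadratic forms on the blocks by
$$S_\bullet(y_0)=2Hy_0^2,\qquad S_\omega(b,b')=2\,|(b+\mathrm ib')^\top\hat w_\omega|^2.$$
In this window, the numbers $\langle y,\phi_t\rangle-y_0$ are $H$ of the $2H$ entries of a circular convolution. Parseval and $(b+b')^2\le2b^2+2b'^2$ give
$$\sum_{t=t_0+1}^{t_0+H}\phi_t\phi_t^\top\preceq\sum_\omega F_\omega^\top S_\omega F_\omega.\tag{8}$$
Since $\sum_{\omega\ne\bullet}\|\hat w_\omega\|^2\le4H^2W^2$, we also have $\|S_\omega\|\le8H\Phi^2$ and $\sum_\omega\mathrm{tr}\,S_\omega\le16H\Phi^2$.

### B.3 The Dictionary: Proof of Lemma 3(i)

Let $\nu^2=8\bar T\Phi^2/(Hd_w)$, which is at least $8mH\Phi^2$. Run one copy of the procedure of App. B.1 for each block $\omega$. After every $m$ windows, feed it the sum of their matrices $S_\omega$, divided by $\nu^2$.

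Maintain a growing orthonormal basis of each $V_i$. Every basis vector $e_a$ of $V_i$ in block $\omega$, including those with $i=0$, contributes the atom
$$c_a=\sigma_aF_\omega^\top e_a,\qquad\sigma_a=\sqrt6\,\nu\,2^i.$$
By Lemma 8,
$$\sum_a\sigma_a^2\le6\big(5Hd_w\nu^2+3500\cdot16\,T\Phi^2\big)\le\mathcal E:=4\cdot10^5\,\bar T\Phi^2.\tag{9}$$
In particular, $N\le\mathcal E/(6\nu^2)\le10^4Hd_w$.

Let $\mathcal D_t$ hold the atoms present in round $t$. The rounds not yet fed to the procedure contribute at most $mH\Phi^2I\preceq\nu^2I$ to the Gram matrix. Lemma 8 and (8) therefore give
$$\mathcal D_t\mathcal D_t^\top\succeq\sum_{s\le t}\phi_s\phi_s^\top.$$

Assume inductively that $\Gamma=I-\sum_{s<t}z_sz_s^\top\succeq0$ on the current coordinates. Then $\mathcal D_t\Gamma\mathcal D_t^\top\succeq\phi_t\phi_t^\top$. So the equation $\mathcal D_t\Gamma^{1/2}y=\phi_t$ is solvable, and its least-norm solution has $\|y\|\le1$. Set $z_t=\Gamma^{1/2}y$. Then $\mathcal D_tz_t=\phi_t$ and $z_tz_t^\top\preceq\Gamma$, which completes the induction. ∎

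### B.4 The Penalty: Proof of Lemma 3(ii)

Put $\alpha=1/\log_2(8d_w)$, $p=2-\alpha$ and $\lambda=D/\sqrt{\alpha\mathcal E}$. Define
$$\psi_a(y)=\frac{\sqrt{d_u}\,\lambda\sigma_a^2}{p}\Big(\frac{\|y\|}{\lambda\sigma_a^2}\Big)^p.$$

The conjugate exponent $q=p/(p-1)$ lies in $(2,5/2]$. For a standard Gaussian column $Y^a$, the bound $\mathbb E\|Y^a\|^4\le3d_u^2$ gives
$$\mathbb E\max_y\{\langle Y^a,y\rangle-\psi_a(y)\}=\frac{\sqrt{d_u}\,\lambda\sigma_a^2}{q}\,\mathbb E\Big(\frac{\|Y^a\|}{\sqrt{d_u}}\Big)^q\le\frac{3^{q/4}}{q}\sqrt{d_u}\,\lambda\sigma_a^2.$$
Here $3^{q/4}\le q$. By (9), the sum over atoms is at most $\sqrt{d_u}\,\lambda\mathcal E$.

For the comparator, let $n_\omega=\|MF_\omega^\top\|_F$, so that $\sum_\omega n_\omega^2\le D^2$. An atom of block $\omega$ costs
$$\psi_a(Mc_a)=\frac{\sqrt{d_u}}{p\lambda}(\lambda\sigma_a)^\alpha\,\|MF_\omega^\top e_a\|^p.$$
Within one level $i$, the $e_a$ are orthonormal and number at most $2d_w$. By Hölder's inequality,
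$$\sum_a\|MF_\omega^\top e_a\|^p\le(2d_w)^{\alpha/2}n_\omega^p\le\sqrt2\,n_\omega^p.$$

Let $\bar\sigma_\omega$ be the largest scale in the block. The sum over levels is geometric, and $1-2^{-\alpha}\ge\alpha/2$. Using $\sqrt2\le p$ and then Young's inequality, the block costs at most
$$\frac{\sqrt{d_u}}\lambda\cdot\frac2\alpha(\lambda\bar\sigma_\omega)^\alpha n_\omega^{2-\alpha}\le\sqrt{d_u}\Big(\lambda\bar\sigma_\omega^2+\frac{2n_\omega^2}{\alpha\lambda}\Big).$$
Sum over blocks and add the Gaussian term. The total is at most
$$2\sqrt{d_u}\Big(\lambda\mathcal E+\frac{D^2}{\alpha\lambda}\Big)=4D\sqrt{d_u\mathcal E/\alpha},$$
which proves (ii). ∎

## C Proof of the Faster Rate

### C.1 Curvature Along a Trajectory

Let $e_1,\dots,e_T$ be a change of inputs with $\|e_t\|\le2U$, and put $e_t=0$ for $t>T$. Its response is $y_1=0$, $y_{t+1}=\tilde Ay_t+Be_t$.

At each frequency, the Fourier transforms of $y_t$ and $Ky_t+e_t$ satisfy the linear constraint in the definition of $\mu$. Parseval therefore bounds the infinite-horizon LQ cost below by $\mu\sum_t\|y_t\|^2$. The terms with $t>T$ decay geometrically and total at most $C_1U^2$. Hence
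$$\mathrm{LQ}(e):=\sum_{t\le T}\big(\|y_t\|_Q^2+\|Ky_t+e_t\|_R^2\big)\ge\mu\sum_{t\le T}\|y_{t+1}\|^2-C_1U^2.\tag{10}$$

Let $v$ be the played sequence, and let $p_t\in O_t$ be nearest to the realized $x_{t+1}$. Let $\hat r_t$ be $r_t$ with $O_t$ replaced by $\{p_t\}$. This quadratic function dominates $r_t$ and equals it at $v$. Put $\lambda_s=\sum_{t=s}^T\nabla_{v_s}\hat r_t(v)$.

Since $Be_t=y_{t+1}-\tilde Ay_t$, for $\mu>1$ we have $(\mu-1)\sum_{t\le T}\|y_{t+1}\|^2\ge a\sum_t\|e_t\|^2$. Expanding the quadratics and applying (10) gives
$$C_{\rm obs}(v+e)-C_{\rm obs}(v)\le\sum_s\big(\langle\lambda_s,e_s\rangle-a\|e_s\|^2\big)+C_1U^2.\tag{11}$$

### C.2 Proof of Theorem 5

The calculation in App. A.1 gives $\|\nabla_{v_s}\hat r_t(v)\|\le g_{t-s}$. Let $\hat\lambda_s$ keep only the terms of $\lambda_s$ with $t<s+h$. It is known before round $s+h$, and it satisfies $\|\hat\lambda_s\|\le G$ and $\|\lambda_s-\hat\lambda_s\|\le G/T$. Replacing $\lambda_s$ by $\hat\lambda_s$ in (11) costs at most $2GU$.

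The controller plays $v_s=M_s\phi_s$, starting from $M_1=\dots=M_h=0$. Set $\Gamma_s=\Phi^2I$ for $s\le0$, and $\Gamma_s=\Gamma_{s-h}+\phi_s\phi_s^\top$ for $s\ge1$. Write $\|M\|_\Gamma^2=\mathrm{tr}(M\Gamma M^\top)$. Let $M_{s+h}$ be the $\|\cdot\|_{\Gamma_s}$-projection onto $\Pi$ of
$$M_s+\tfrac1{2a}\hat\lambda_s\phi_s^\top\Gamma_s^{-1}.$$

Fix $M\in\Pi$ and put $e_s=(M-M_s)\phi_s$. Non-expansiveness of the projection gives
$$\langle\hat\lambda_s,e_s\rangle-a\|e_s\|^2\le a\|M_s-M\|_{\Gamma_{s-h}}^2-a\|M_{s+h}-M\|_{\Gamma_s}^2+\frac{G^2}{4a}\phi_s^\top\Gamma_s^{-1}\phi_s.$$
Also $\phi_s^\top\Gamma_s^{-1}\phi_s\le\log(\det\Gamma_s/\det\Gamma_{s-h})$. On each of the $h$ residue classes of $s$, the right side therefore telescopes to at most
$$aU^2+\frac{G^2}{4a}(Hd_w+1)\log(1+T).$$
Inserting this into (11) proves the theorem. ∎

## D Proofs of the Lower Bounds

Both parts of Theorem 6 use random obstacles that are independent of the controller. A lower bound in expectation then holds for some fixed sequence. Reachable states are bounded, so each obstacle set can be replaced by a finite subset at an arbitrarily small change in reward.

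Below, the $\chi_k$ are independent uniform signs. We use Khintchine's inequality $\mathbb E|\sum_kb_k\chi_k|\ge(\sum_kb_k^2/2)^{1/2}$.

### D.1 Proof of Theorem 6(a)

Let $w_t$ be constant with norm $W$. Let $y_t\in\mathbb R^{d_u}$ be the controlled part of the state, and put $X_0=U/\gamma$. Then $\|y_t\|\le X_0$ and $\|y_{t+1}-y_t\|\le2U$.

By a volume argument, the ball of radius $X_0$ contains $2^{d_u}$ points at mutual distance at least $X_0/2$. Label them $o_b$ for $b\in\{\pm1\}^{d_u}$.

Divide time into phases of length $\ell=\lfloor1/(16\gamma)\rfloor$, and let $i(k)$ cycle through $[d_u]$. In phase $k$, a state is free exactly when $y$ lies in an open ball around some $o_b$. That ball has radius $X_0/8$ if $b_{i(k)}=\chi_k$ and radius $X_0/16$ otherwise. In leftover rounds every state is an obstacle.

During a phase, $y$ moves at most $X_0/8$. So at most one ball can be visited, and the state at the start of the phase determines which one. That state is independent of $\chi_k$. The expected reward per round is thus at most the mean squared radius, $5X_0^2/512$.

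For $t>H$ the vector $\phi_t$ is constant with norm $\Phi$. Hence, for each $b$, some comparator plays $\gamma o_b$ from then on. Its state satisfies $\|y_{t+1}-o_b\|\le2X_0(1-\gamma)^{t-H}$. It therefore collects the squared radius of ball $b$ in every round, up to a total loss of $X_0^2(H+1/\gamma)$.

That squared radius is $(5+3b_{i(k)}\chi_k)X_0^2/512$. Choosing each coordinate of $b$ in hindsight gives expected regret at least
$$\frac{3X_0^2}{512}\,\ell\,d_u\sqrt{\frac12\Big\lfloor\frac T{\ell d_u}\Big\rfloor}-X_0^2(H+1/\gamma).$$
Since $\ell\ge1/(32\gamma)$, the condition on $T$ makes this at least $cX_0^2\sqrt{d_uT/\gamma}$. ∎

### D.2 Proof of Theorem 6(b)

Implicit constants here depend only on the system, the costs and $W$.

Let $(\omega,\hat x,\hat u)$ attain $\mu$, with $\hat x,\hat u$ chosen real if $\sin\omega=0$. Fix a vector $w$ of norm $W$, and put $w_t=\cos(\omega t)\,w$. Every input sinusoid of frequency $\omega$ equals $M\phi_t$ for $t\ge3$, for some $M$ supported on the first two lags. We use two such matrices.

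*The base trajectory.* Choose a complex $v$ minimizing $x^*Qx+u^*Ru$ subject to
$$e^{\mathrm i\omega}x=\tilde Ax+Bv+B_ww,\qquad u=Kx+v.$$
Let $\bar M$ generate $\mathrm{Re}(e^{\mathrm i\omega t}v)$, and let $(\bar x_t,\bar u_t)$ be its trajectory. The gradient of the $T$-round LQ cost with respect to $v_s$ is
$$2R\bar u_s+2\sum_{t=s+1}^T(\tilde A^{t-s-1}B)^\top\big(Q\bar x_t+K^\top R\bar u_t\big).$$
If the trajectory is replaced by its steady state and the sum is extended to infinity, this vanishes by optimality of $v$. The two errors decay geometrically in $s$ and in $T-s$, so the gradient norms sum to $O(1)$.

Let $\bar c$ be the LQ cost of $\bar M$. It follows that an admissible sequence differing from the inputs of $\bar M$ by $e$ has LQ cost $\bar c+\mathrm{LQ}(e)+O(U)$.

*The cheap oscillation.* Let $\hat M$ generate $\mathrm{Re}(e^{\mathrm i\omega t}(\hat u-K\hat x))$. The response $\hat y_t$ to $\hat e_t=\hat M\phi_t$ converges geometrically to $\mathrm{Re}(e^{\mathrm i\omega t}\hat x)$. With $\rho_t=\|\hat y_{t+1}\|$, we have
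$$\mathrm{LQ}(\hat e)=\mu\sum_t\rho_t^2+O(1),\qquad\sum_t\rho_t^2\ge T/2-O(1).$$
For large enough $C_2$, both $\bar M+\hat M$ and $\bar M-\hat M$ lie in $\Pi$.

*The obstacles.* Let $O_t$ be the complement of the open ball with center $\bar x_{t+1}+\chi_t\hat y_{t+1}$ and radius $2\rho_t$. Its distance from the origin is $O(1)$.

The controller's deviation $y=x_{t+1}-\bar x_{t+1}$ is independent of $\chi_t$. Its clearance is $(2\rho_t-\|y-\chi_t\hat y_{t+1}\|)_+$. This is always at most $\|y+\chi_t\hat y_{t+1}\|$. If $\|y\|>\rho_t$, it is also at most $|\rho_t+\chi_t\langle\hat y_{t+1},y/\|y\|\rangle|$. Since $0\le\mu\le1$,
$$\mathbb E_{\chi_t}\mathrm{dist}(x_{t+1},O_t)^2-\mu\|y\|^2\le\rho_t^2+\min(\|y\|,\rho_t)^2-\mu\|y\|^2\le(2-\mu)\rho_t^2.$$
By (10), the controller's expected reward is at most
$$(2-\mu)\sum_t\rho_t^2-\bar c+O(1+U^2).$$

The comparators $\bar M\pm\hat M$ earn
$$(2-\mu)\sum_t\rho_t^2-\bar c\pm2\sum_t\chi_t\rho_t^2+O(1).$$
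By Khintchine and Cauchy–Schwarz,
$$2\,\mathbb E\Big|\sum_t\chi_t\rho_t^2\Big|\ge\sqrt{2/T}\sum_t\rho_t^2\ge\sqrt{T/2}-O(1).$$
Taking the better of the two comparators proves the claim. ∎

### D.3 Proof of Proposition 7

We reduce from not-all-equal 3-SAT with three distinct variables per clause, which is NP-complete [19]. Given a formula in $d\ge4$ variables, take $x_{t+1}=v_t\in\mathbb R^d$, $L=1$, $W=0$, $Q=R=0$ and $D=\sqrt d$.

The obstacles are fixed unit vectors. They are the points $\pm e_i$ and, for each clause, $\pm(l_1+l_2+l_3)/\sqrt3$, where $l_1,l_2,l_3$ are the signed basis vectors of its literals. The reward is
$$F(v)=\|v\|^2+1-2b(v),\qquad b(v)=\max_{p\in O}\langle p,v\rangle.$$
A satisfying assignment $v\in\{\pm1\}^d$ has $F(v)=d-1$.

Conversely, let $\epsilon=1/(4d)$. Suppose $F(v)\ge d-1-\epsilon$ and $\delta=d-\|v\|^2\ge0$. Then
$$2(1-\delta/d)\le2\|v\|_\infty\le2b(v)\le2+\epsilon-\delta.$$
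Hence $\delta\le2\epsilon$ and $b(v)\le1+\epsilon/2$. Every coordinate then satisfies
$$v_i^2\ge d-2\epsilon-(d-1)(1+\epsilon/2)^2\ge1/2.$$
If $\mathrm{sign}(v)$ violated a clause, we would have $b(v)\ge3/\sqrt6>1+\epsilon/2$. So $\mathrm{sign}(v)$ satisfies the formula.

Now suppose the formula is satisfiable. Under the assumed regret bound, a polynomially large $T$ makes the expected average suboptimality at most $\epsilon/4$. Rounding the instance to polynomially many bits keeps it below $\epsilon/2$. By Markov's inequality, a uniformly random round yields a satisfying assignment with probability at least $1/2$. Assignments can be checked in polynomial time, so NP = RP. ∎
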